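\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}

\numberwithin{equation}{section}

\begin{document}

\title[Symplectic invariance of classical solvability]{On the symplectic invariance of classical solvability for Hamilton--Jacobi--Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that global classical solvability of first order Hamilton--Jacobi--Bellman equations is preserved by canonical transformations which mix positions and momenta, provided that they are triangular at infinity and keep the Hamiltonian strongly convex with bounded Hessian. Under uniform regularity assumptions, lifespans change by at most a constant independent of the datum. Conversely, a smooth compactly supported perturbation of $\frac12|p|^2$ is globally well-posed for all sufficiently convex data only if it is such a transform of $\frac12|p|^2$.
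\end{abstract}

\maketitle

\section{Introduction}

Given a Hamiltonian $H:\R^d\times\R^d\to\R$ and a function $G:\R^d\to\R$, we study the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJ}
\left\{
\begin{array}{ll}
\pa_t u(t,x)+H(x,\pa_x u)=0, & (t,x)\in(0,T)\times\R^d,\\
u(0,x)=G(x), & x\in\R^d.
\end{array}
\right.
\end{equation}
Replacing $t$ by $T-t$ gives the terminal value problem of optimal control. We call $H$ \emph{admissible} if it is $C^2$, its second derivatives are bounded, and $\pa_{pp}H\ge c_0I$ for some $c_0>0$. A \emph{datum} is a $C^1$ function $G$ with globally Lipschitz gradient, and a \emph{classical solution} is a solution of class $C^{1,1}_{\rm loc}$. When a classical solution exists, it is the value function
\begin{equation}\label{eq:value}
u(t,x)=\inf_{\gamma(t)=x}\Big\{G(\gamma(0))+\int_0^tL(\gamma,\dot\gamma)\,\dd s\Big\},\qquad L(x,v):=\sup_{p\in\R^d}\{p\cdot v-H(x,p)\}.
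\end{equation}
The \emph{lifespan} $T^*(H,G)$ is the supremum of those $T$ for which \eqref{eq:HJ} has a classical solution on $[0,T]$.

\medskip

The lifespan is usually finite (cf. \cite{CS}). The standard exception is the fully convex case, in which $G$ is convex and $H$ is concave-convex, that is, concave in $x$ and convex in $p$ (see \cite{CS,Goe}). Bansil and M\'esz\'aros \cite{BM} enlarged this class by observing that the canonical transformation $(x,p)\mapsto(x,p-\alpha x)$ preserves classical solutions but not convexity, so that a problem may be fully convex in disguise. In \cite{BM2} they applied the same idea to mean field games.

These transformations are \emph{triangular}: they map each fibre $\{x\}\times\R^d$ onto a fibre. As explained in \cite[Remark 1.4]{BM}, other canonical transformations do not respect the boundary conditions for the characteristics. Geometrically, the Hamiltonian flow transports the graph
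$$
\Gamma(G):=\{(x,\nabla G(x)):x\in\R^d\},
$$
and a singularity appears when the transported graph folds over the space of positions. A non-triangular transformation changes the projection, so it can create and remove folds. We ask whether it can also change the final outcome. \emph{Does global classical solvability depend on which canonical coordinates are regarded as the positions?}

\medskip

We show that it does not, as long as the two projections agree at large scales. By a canonical transformation we mean a $C^1$ diffeomorphism $\Phi=(X,P)$ of $\R^d\times\R^d$ which preserves $\dd p\wedge\dd x$. We call it \emph{asymptotically triangular} if $D\Phi$ is bounded and for every $\eps>0$ there is $R_\eps$ such that, for all $z=(x,p)$ and $z'=(x',p')$,
\begin{equation}\label{def:AT}
\begin{aligned}
x=x'&\quad\Longrightarrow\quad |X(z)-X(z')|\le\eps|z-z'|+R_\eps,\\
X(z)=X(z')&\quad\Longrightarrow\quad |x-x'|\le\eps|z-z'|+R_\eps.
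\end{aligned}
\end{equation}
For instance, \eqref{def:AT} holds whenever $X(x,p)-x$ is bounded. A symplectic matrix has the same norm as its inverse, so $\Phi$ is bi-Lipschitz and $\Phi^{-1}$ is also asymptotically triangular. Our main result is the following.

\begin{thm}\label{thm:main}
Let $H$ and $K$ be admissible, and suppose that $H=K\circ\Phi$ for an asymptotically triangular canonical transformation $\Phi$.
\begin{enumerate}
\item[(i)] If $G,\tilde G$ are data with $\Phi(\Gamma(G))=\Gamma(\tilde G)$, then $T^*(H,G)=\infty$ if and only if $T^*(K,\tilde G)=\infty$.
\end{enumerate}
If in addition $D\Phi$, $D^2H$ and $D^2K$ are uniformly continuous, then there is $\tau>0$, depending only on $H$, $K$ and $\Phi$, with the following properties.
\begin{enumerate}
\item[(ii)] For every classical solution $u$ for $H$ on $[0,T]$, with $T>2\tau$, there is a classical solution $\tilde u$ for $K$ on $[\tau,T-\tau]$ such that
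$$
\Phi\big(\Gamma(u(t,\cdot))\big)=\Gamma(\tilde u(t,\cdot)),\qquad \tau\le t\le T-\tau.
$$
\item[(iii)] For all $G,\tilde G$ as in {\rm(i)} with finite lifespans, $|T^*(H,G)-T^*(K,\tilde G)|\le2\tau$.
\end{enumerate}
\end{thm}

The theorem requires no smallness of $\Phi$ and no convexity of the data or concavity in $x$. In (ii) we do not even assume that the transformed set is a graph at any one time. Whatever folds $\Phi$ creates are confined to two time layers of fixed width.

To apply this to hidden convexity, let us call an admissible Hamiltonian $H$ \emph{regular} if there is $\alpha\in\R$ such that $T^*(H,G)=\infty$ for every datum $G$ for which $G-\frac\alpha2|x|^2$ is convex.

\begin{cor}\label{cor:main}
Let $H$ and $K$ be admissible, with $H=K\circ\Phi$ for an asymptotically triangular canonical transformation $\Phi$. Then $H$ is regular if and only if $K$ is. In particular, if $H$ is concave-convex, then $K$ is regular.
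\end{cor}

Our second theorem concerns a class of Hamiltonians in which this sufficient condition is also necessary, and in which triangular transformations detect only the trivial example.

\begin{thm}\label{thm:converse}
Let $K\in C^\infty(\R^d\times\R^d)$ satisfy $\pa_{pp}K>0$, and suppose that $K$ agrees with $H_0(x,p):=\frac12|p|^2$ outside a compact set.
\begin{enumerate}
\item[(i)] $K$ is regular if and only if $K\circ\Phi=H_0$ for a smooth asymptotically triangular canonical transformation $\Phi$. If $d\ge2$, then $\Phi$ can be chosen, in exactly one way, to be the identity outside a compact set.
\item[(ii)] If $K\circ\Psi$ is concave-convex for a smooth triangular canonical transformation $\Psi$, then $K=H_0$.
\end{enumerate}
\end{thm}

Regular Hamiltonians of this kind are plentiful: take $K=H_0\circ\Phi^{-1}$, where $\Phi$ is the flow, for a short time, of any function in $C_c^\infty(\R^{2d})$. By (ii), if $K\ne H_0$, they are reached neither by the transformations of \cite{BM} nor by the nonlinear ones, $(x,p)\mapsto(x,p-\nabla\varphi(x))$, suggested there.

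\begin{rmk}
It is not enough to assume \eqref{def:AT} for one small $\eps$. The map $\Phi(x,p)=(x-\eps p,p)$ preserves $H_0$ and sends $\Gamma(|x|^2/\eps)$ to $\Gamma(-|x|^2/\eps)$. The first datum has infinite lifespan, while the second has lifespan $\eps/2$.
\end{rmk}

\begin{rmk}
One cannot take $\tau=0$. Let $d=1$, $H=K=H_0$ and $\Phi(x,p)=(x+\lambda\sin p,p)$ with $\lambda>0$. For $T>\lambda$ the datum $G=-x^2/(2T)$ has lifespan $T$. The image of $\Gamma(G)$ is the curve $x=-Tp+\lambda\sin p$, which corresponds to a datum with lifespan $T-\lambda$.
\end{rmk}

We close the introduction with some comments on earlier work and on what remains open.
\begin{itemize}
\item Locally, and where the image is a graph, the action of a canonical transformation on solutions is a matter of classical mechanics; see for instance \cite{TdC}. The closest global results concern Tonelli Hamiltonians on closed manifolds. There, Bernard \cite{Ber} proved the symplectic invariance of the Mather, Aubry and Ma\~n\'e sets, and Arnaud \cite{Arn} proved that an invariant Lagrangian submanifold which is Hamiltonian isotopic to the zero section is a graph (see also \cite{BdS}). This Birkhoff theorem has been extended to periodic and recurrent Lagrangians in \cite{AV,Cha,CT}. Theorem \ref{thm:main}(ii) is a statement of the same type in finite time, with neither compactness nor recurrence. In place of graph selectors and recurrence, we use the fact that a failure of minimality would have to grow exponentially while staying bounded.
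\item Theorem \ref{thm:converse} is a Hamiltonian counterpart of the theorem of Green--Gulliver \cite{GG} and Croke \cite{Cro} on compactly supported perturbations of the Euclidean metric (extended in \cite{GMT}). We use that theorem, as well as Croke's idea of first showing that the scattering is trivial. Canonical transformations are constructed from scattering data, away from the zero section, in \cite{ES}. The main additional point here is smoothness across the zero section, where nothing scatters. On the torus, the absence of conjugate points yields a continuous invariant foliation \cite{AABZ}.
\item The constant $\tau$ comes from a compactness argument and is not explicit. We do not know whether, beyond the class in Theorem \ref{thm:converse}, every regular Hamiltonian is an asymptotically triangular transform of a concave-convex one.
\end{itemize}

\medskip

In Section \ref{sec:lag} we compare the actions of $H$ and $K$, and prove Theorem \ref{thm:main}(i) and Corollary \ref{cor:main}. Section \ref{sec:ham} uses the linearized Hamiltonian systems to complete the proof of Theorem \ref{thm:main}. Theorem \ref{thm:converse} is proved in Section \ref{sec:scat}.

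\section{Invariance of global solvability from the Lagrangian perspective}\label{sec:lag}

The letters $c,C$ denote positive constants which may change from line to line. Let $H$ be admissible. The system $\dot x=\pa_pH$, $\dot p=-\pa_xH$ has a complete $C^1$ flow $\phi_t$, with Lipschitz constant at most $e^{C|t|}$. The Lagrangian $L$ is $C^2$, has bounded second derivatives and is strongly convex in $v$. For an $H^1$ curve we write $\cA_H(\gamma):=\int L(\gamma,\dot\gamma)\,\dd s$. The critical points of $\cA_H$ with fixed endpoints, called \emph{extremals}, are the projections of the orbits of $\phi_t$. The extremals whose orbits start on $\Gamma(G)$ at time $0$ are the \emph{characteristics} of $G$.

If $\gamma$ is an extremal on $[a,b]$ with momentum $p$, Taylor's formula gives, for every $\xi\in H^1$,
\begin{equation}\label{eq:taylor}
\cA_H(\gamma+\xi)\le\cA_H(\gamma)+p(b)\cdot\xi(b)-p(a)\cdot\xi(a)+C\|\xi\|_{H^1}^2.
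\end{equation}
Taking $\xi$ piecewise affine, we obtain two standard facts. The second is the mechanism behind Mather's crossing lemma \cite{Mat}.
\begin{itemize}
\item[(E)] On an interval of length one, moving the final point of an extremal by $y$ raises the action by at most $p(b)\cdot y+C|y|^2$. Moving the initial point raises it by at most $-p(a)\cdot y+C|y|^2$.
\item[(C)] If a curve is an extremal on $[t-1,t]$ and on $[t,t+1]$, and its momentum jumps by $\eta$ at time $t$, then a modification inside $(t-1,t+1)$ lowers its action by at least $c|\eta|^2$.
\end{itemize}
We will also use that a bi-Lipschitz map from $\R^d$ into $\R^d$ is onto, by invariance of domain. The next lemma collects well-known facts (cf. \cite{CS,Fat}) in the form that we need.

\begin{lem}\label{lem:basic}
Let $H$ be admissible.
\begin{enumerate}
\item[(i)] Let $u$ be a classical solution on $[0,T]$, and set $G:=u(0,\cdot)$ and $\Lambda_t:=\Gamma(u(t,\cdot))$. Then $\Lambda_t=\phi_t(\Lambda_0)$, formula \eqref{eq:value} holds, and every characteristic is a minimizer in it. Every orbit $(x(t),p(t))$ satisfies
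\begin{equation}\label{eq:excess}
\cA_H(x|_{[a,b]})\ge u(b,x(b))-u(a,x(a))+\frac{c_0}2\int_a^b|p(t)-\pa_xu(t,x(t))|^2\dd t,
\end{equation}
with equality for characteristics. For $t\in[1,T-1]$, the map $\pa_xu(t,\cdot)$ is $M$-Lipschitz, with $M$ depending only on $H$. If $G$ is a datum, this holds for $t\in[0,T-1]$, with $M$ depending only on $H$ and $G$.
\item[(ii)] Let $\Lambda\subset\R^{2d}$. If, for all $t$ in an interval, $\phi_t(\Lambda)$ is the graph over $\R^d$ of an $M$-Lipschitz gradient field, then $\phi_t(\Lambda)=\Gamma(u(t,\cdot))$ for a classical solution $u$ on this interval.
\item[(iii)] Let $G$ be a datum and $T>1$. If every characteristic is a minimizer in \eqref{eq:value} for $t=T$, then $T^*(H,G)\ge T-1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Fenchel's inequality, every curve satisfies
\begin{equation}\label{eq:dom}
u(b,\gamma(b))\le u(a,\gamma(a))+\cA_H(\gamma|_{[a,b]}),
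\end{equation}
with equality for the integral curves of $\pa_pH(x,\pa_xu)$. These curves are therefore extremals with momentum $\pa_xu$, and they exist on $[0,T]$ because $\phi_t$ is complete. This gives the first assertions. Along any orbit,
$$
L(x,\dot x)-\tfrac{\dd}{\dd t}u(t,x)=H(x,\pa_xu)-H(x,p)-\pa_pH(x,p)\cdot(\pa_xu-p),
$$
which gives \eqref{eq:excess}. Applying (E) and \eqref{eq:dom} to a characteristic on $[t-1,t]$ and on $[t,t+1]$, we get
\begin{equation}\label{eq:twosided}
|u(t,x+y)-u(t,x)-p\cdot y|\le C|y|^2,\qquad (x,p)\in\Lambda_t,\ y\in\R^d.
\end{equation}
If $t<1$ and $G$ is a datum, the upper bound follows instead from \eqref{eq:taylor} on $[0,t]$ with $\xi\equiv y$. Using \eqref{eq:twosided} at two points $(x,p),(x',p')\in\Lambda_t$ to evaluate $u(t,x'+y)-u(t,x')$, we find $|(p-p')\cdot y|\le C(|y|^2+|x-x'|^2)$ for all $y$. Hence $|p-p'|\le M|x-x'|$.

(ii) Let $V(t,\cdot)$ be the field. The identity $V(t,x(t))=p(t)$ along the orbits from $\Lambda$ shows that $V$ is locally Lipschitz in $(t,x)$, and that $\pa_tV+(\pa_xV)\pa_pH=-\pa_xH$ almost everywhere. As $\pa_xV$ is symmetric, the form $V\cdot\dd x-H(x,V)\dd t$ is closed. We take $u$ to be a primitive.

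(iii) Define $u$ by \eqref{eq:value}, allowing the value $-\infty$, and let $\Lambda_t:=\phi_t(\Gamma(G))$. Then \eqref{eq:dom} holds, with equality and finite values along characteristics up to time $T$. This is all that was used to prove \eqref{eq:twosided}. So for $t\le T-1$ we have \eqref{eq:twosided}, and $|p-p'|\le M|x-x'|$ on $\Lambda_t$. The map sending the initial point of a characteristic to its position at time $t$ is thus bi-Lipschitz, hence onto. Therefore $\Lambda_t=\Gamma(u(t,\cdot))$, and (ii) applies.
\end{proof}

Now let $H=K\circ\Phi$ be as in Theorem \ref{thm:main}. Uniform continuity is not assumed in this section. The word \emph{orbit} will refer to the flow $\phi_t$ of $H$. The extremals of $K$ are the curves $X(z(t))$, where $z$ is an orbit, and their momentum is $P(z(t))$. The continuous form $P\cdot\dd X-p\cdot\dd x$ is closed in the sense of distributions, so it equals $\dd S$ for some $S\in C^1(\R^{2d})$.

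Fix a classical solution $u$ for $H$, and an interval $I$ of times for which $\pa_xu(t,\cdot)$ is $M$-Lipschitz. Unless stated otherwise, constants depend only on $H,K,\Phi$ and $M$. For $z=(x,p)$ we set
$$
F_t(z):=u(t,x)+S(z),\qquad\rho_t(z):=|p-\pa_xu(t,x)|,
$$
so that
\begin{equation}\label{eq:dF}
\dd F_t=P\cdot\dd X-(p-\pa_xu)\cdot\dd x.
\end{equation}
Along an orbit, $P\cdot\dot X-K(X,P)=p\cdot\dot x-H(x,p)+\frac{\dd}{\dd t}S$. Thus \eqref{eq:excess} becomes
\begin{equation}\label{eq:Kaction}
\cA_K(X\circ z|_{[a,b]})\ge F_b(z(b))-F_a(z(a))+\frac{c_0}2\int_a^b\rho_t(z(t))^2\dd t,
\end{equation}
with equality if $z(t)\in\Lambda_t$. Since $\rho_t$ is comparable to the distance from $\Lambda_t$, and the flow is Lipschitz, we also have
\begin{equation}\label{eq:harnack}
\rho_t(z(t))\le C\rho_s(z(s)),\qquad s,t\in I,\ |t-s|\le1.
\end{equation}
If $\Phi(\Lambda_0)=\Gamma(\tilde G)$, then by \eqref{eq:dF} we may, and do, choose the constant in $S$ so that $F_0=\tilde G\circ X$ on $\Lambda_0$.

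The assumption \eqref{def:AT} enters only through the following lemma.

\begin{lem}\label{lem:fibre}
Let $t\in I$ and $X(z)=X(z')$. Write $\rho=\rho_t(z)$ and $\rho'=\rho_t(z')$. Then
\begin{enumerate}
\item[(i)] $|z-z'|\le C(1+\rho+\rho')$;
\item[(ii)] $|F_t(z)-F_t(z')|\le\eps(\rho^2+\rho'^2)+C_\eps$ for every $\eps>0$;
\item[(iii)] $|F_t(z)-F_t(z')|\le C|P(z)-P(z')|^2$ if $z\in\Lambda_t$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $r:=|z-z'|$, which is comparable to $|P(z)-P(z')|$. We have $r\le(1+M)|x-x'|+\rho+\rho'$, so (i) follows from \eqref{def:AT}.

Let $z_\theta=(x_\theta,p_\theta)$, $\theta\in[0,1]$, be the preimage under $\Phi$ of the segment from $\Phi(z)$ to $\Phi(z')$. This path has speed at most $Cr$, and $X$ is constant on it. If $z\in\Lambda_t$, then $\rho_t(z_\theta)\le Cr$, and integrating \eqref{eq:dF} gives (iii). In general, \eqref{eq:dF} and an integration by parts give
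$$
F_t(z')-F_t(z)=u(t,x')-u(t,x)-p'\cdot(x'-x)+\int_0^1(x_\theta-x)\cdot\pa_\theta p_\theta\,\dd\theta.
$$
Let $m:=\max_\theta|x_\theta-x|\le Cr$. The right-hand side is bounded in absolute value by $Mm^2+\rho'm+Cmr$, hence by $Cm(r+\rho')$. By \eqref{def:AT} we have $m\le C\eps r+R_\eps$ for every $\eps>0$. Now (ii) follows from (i) and Young's inequality.
\end{proof}

We denote by $A^K_t(Y,Y')$ the infimum of $\cA_K$ over curves joining $Y$ to $Y'$ in time $t$. For an admissible Hamiltonian this may be $-\infty$, as the harmonic oscillator shows. The existence of $u$ rules this out.

\begin{lem}\label{lem:exist}
Let $[a,b]\subset I$ with $a<b$, and let $Y,Y'\in\R^d$.
\begin{enumerate}
\item[(i)] The infimum $A^K_{b-a}(Y,Y')$ is attained by an extremal.
\item[(ii)] If $a=0$ and $\Phi(\Lambda_0)=\Gamma(\tilde G)$, then the infimum of $\tilde G(\gamma(0))+\cA_K(\gamma)$ over curves on $[0,b]$ with $\gamma(b)=Y'$ is attained by $X\circ w$, for an orbit $w$ with $w(t)\in\Lambda_t$.
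\end{enumerate}
\end{lem}

\begin{proof}
Choose a partition $a=t_0<\dots<t_N=b$ with steps at most one, so fine that on each subinterval the action with fixed endpoints is strongly convex. This is possible by Poincar\'e's inequality. It then suffices to minimize over continuous curves $X\circ w$, where $w$ is an orbit on each subinterval. Let $w_j^\pm$ be the one-sided limits of $w$ at $t_j$. We complete this list by $w_N^+:=\Phi^{-1}(Y',0)$ and, in case (i), by $w_0^-:=\Phi^{-1}(Y,0)$. In case (ii) we let $w_0^-$ be the point of $\Lambda_0$ with $X(w_0^-)=X(w_0^+)$. Then $X(w_j^-)=X(w_j^+)$ for $0\le j\le N$, and \eqref{eq:Kaction} gives
$$
\cA_K(X\circ w)+F_a(w_0^-)\ge F_b(w_N^+)+\sum_{j=0}^N\big(F_{t_j}(w_j^-)-F_{t_j}(w_j^+)\big)+\frac{c_0}2\int_a^b\rho_t(w(t))^2\dd t.
$$
The left-hand side is the cost to be minimized, up to a constant in case (i). The numbers $\rho_a(w_0^-)$ and $\rho_b(w_N^+)$ do not depend on $w$. By \eqref{eq:harnack} and Lemma \ref{lem:fibre}(ii), the cost is therefore at least $c\sum_{j,\pm}\rho_{t_j}(w_j^\pm)^2-C$, where $c$ and $C$ may now depend on the partition and the endpoints, but not on $w$.

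So all $\rho_{t_j}(w_j^\pm)$ are bounded along a minimizing sequence. Going backwards from $w_N^+$, and using alternately Lemma \ref{lem:fibre}(i) and the flow, we see that all $w_j^\pm$ are bounded. A subsequence converges to a minimizer. Any minimizer is an extremal, and in case (ii) its initial momentum is $\nabla\tilde G(\gamma(0))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By symmetry it is enough to assume $T^*(H,G)=\infty$ and prove $T^*(K,\tilde G)=\infty$. Let $u$ be the global solution. By Lemma \ref{lem:basic}(i) we may take $I=[0,\infty)$. Let $\tilde u$ be the value function of $(K,\tilde G)$. The characteristics of $\tilde G$ are the curves $X\circ z$ with $z(t)\in\Lambda_t$, and the cost of such a curve up to time $t$ is $F_t(z(t))$. Fix one of them and set
$$
\delta(t):=F_t(z(t))-\tilde u(t,X(z(t)))\ge0.
$$
Let $t\ge1$. Lemma \ref{lem:exist}(ii) provides a minimizer $X\circ w$ ending at $X(z(t))$, and $\delta(t)=F_t(z(t))-F_t(w(t))$. Both points lie in $\Lambda_t$, so Lemma \ref{lem:fibre} gives
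$$
\delta(t)\le C\quad\text{and}\quad\delta(t)\le C|\eta|^2,\qquad\text{where }\eta:=P(z(t))-P(w(t)).
$$
Now follow $X\circ w$ on $[0,t]$ and $X\circ z$ on $[t,t+1]$, and apply (C). This yields
$$
\delta(t+1)\ge\delta(t)+c|\eta|^2\ge(1+c)\delta(t).
$$
Since $\delta$ is bounded, it vanishes for $t\ge1$. Every characteristic is thus a minimizer for all times, and Lemma \ref{lem:basic}(iii) concludes the proof.
\end{proof}

When $\Phi(\Lambda_0)$ is not a graph there is no value function to compare with. In that case we run the same argument in both directions of time at once.

\begin{prop}\label{prop:approx}
There are $c,C>0$, depending only on $H,K,\Phi$, such that the following holds for every classical solution $u$ for $H$ on $[0,T]$.
\begin{enumerate}
\item[(i)] If $[a,b]\subset[1,T-1]$, $b-a\ge2$, $z\in\Lambda_a$ and $z'\in\Lambda_b$, then
$$
F_b(z')-F_a(z)\le A^K_{b-a}(X(z),X(z'))+Ce^{-c\min\{a,T-b\}}.
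$$
\item[(ii)] If $t\in[2,T-2]$ and $z,z'\in\Lambda_t$, then
$$
|z-z'|\le C|X(z)-X(z')|+Ce^{-c\min\{t,T-t\}}.
$$
\end{enumerate}
\end{prop}

\begin{proof}
We take $I=[1,T-1]$, so that $M$ depends only on $H$.

(i) For integers $0\le n\le N:=\lfloor\min\{a,T-b\}\rfloor-1$, put $z_n^-:=\phi_{-n}(z)$, $z_n^+:=\phi_n(z')$ and
$$
\delta_n:=F_{b+n}(z_n^+)-F_{a-n}(z_n^-)-A^K_{b-a+2n}(X(z_n^-),X(z_n^+)).
$$
Let $X\circ w$ be a minimizer for the last term on $[a-n,b+n]$, and let $w^-,w^+$ be the endpoints of the orbit $w$. Omitting the time indices, we get from \eqref{eq:Kaction} and \eqref{eq:harnack}
$$
\delta_n\le\big(F(z_n^+)-F(w^+)\big)-\big(F(z_n^-)-F(w^-)\big)-c\big(\rho(w^-)^2+\rho(w^+)^2\big).
$$
Parts (ii) and (iii) of Lemma \ref{lem:fibre} give, respectively,
$$
\delta_n\le C\quad\text{and}\quad\delta_n\le C\sigma_n,\qquad\text{where }\sigma_n:=\sum_\pm|P(z_n^\pm)-P(w^\pm)|^2.
$$
If $n<N$, we extend $X\circ w$ by one unit of time at each end, along the orbits of $z_n^\pm$, and apply (C) at both corners. The two modifications do not overlap, because $b-a\ge2$. Hence $\delta_{n+1}\ge\delta_n+c\sigma_n\ge(1+c)\delta_n$, and so $\delta_0\le C(1+c)^{-N}$.

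(ii) Write $\Phi(z)=(X,P)$ and $\Phi(z')=(X',P')$, and let $\kappa$ be the error term in (i) for $[a,b]=[t-1,t+1]$. For $Y\in\R^d$, consider the extremal given by the orbit of $z$ on $[t-1,t]$ and the one given by the orbit of $z'$ on $[t,t+1]$. Use (E) to make them meet at $Y$ at time $t$. Testing (i) with the resulting curve gives
$$
F_t(z')-F_t(z)\le P\cdot(Y-X)-P'\cdot(Y-X')+C|Y-X|^2+C|Y-X'|^2+\kappa.
$$
We take $Y=X+y$, and add the same inequality with $z,z'$ exchanged and $Y=X$. The result is
$$
0\le(P-P')\cdot y+C|y|^2+C|X-X'|^2+2\kappa.
$$
Minimizing over $y$ gives $|P-P'|^2\le C(|X-X'|^2+\kappa)$. As $\Phi^{-1}$ is Lipschitz, (ii) follows.
\end{proof}

We say that an extremal is \emph{minimizing} if it minimizes the action with fixed endpoints on every bounded interval.

\begin{lem}\label{lem:regular}
An admissible Hamiltonian is regular if and only if all its extremals are minimizing.
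\end{lem}

\begin{proof}
Every point of $\R^{2d}$ lies on $\Gamma(G)$ for some $G$ of the form $\frac\alpha2|x|^2+q\cdot x$. If $H$ is regular, every extremal is therefore, from any given time on, a characteristic of a global classical solution. So it is minimizing.

Conversely, suppose that all extremals are minimizing. Let $G-C|x|^2$ be convex, with $C$ as in (E). Let $x(\cdot)$ be a characteristic, extended to $[-1,T]$, and let $\gamma$ be a curve on $[0,T]$ with $\gamma(T)=x(T)$ and $\gamma(0)=x(0)+y$. By minimality and (E),
$$
\cA_H(x|_{[-1,T]})\le\cA_H(x|_{[-1,0]})+\nabla G(x(0))\cdot y+C|y|^2+\cA_H(\gamma).
$$
The two middle terms add up to at most $G(\gamma(0))-G(x(0))$. So the characteristic is a minimizer in \eqref{eq:value}, and Lemma \ref{lem:basic}(iii) applies for every $T>1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Let $H$ be regular, and consider an orbit segment $z$ of duration $\ell\ge2$. As in the last proof, for each $n\ge1$ there is a classical solution on $[0,2n+\ell]$ whose graphs $\Lambda_t$ carry this segment during $[n,n+\ell]$. By Proposition \ref{prop:approx}(i) and the equality case of \eqref{eq:Kaction}, the action of $X\circ z$ exceeds the minimal one by at most $Ce^{-cn}$. So all extremals of $K$ are minimizing, and $K$ is regular. The reverse implication follows by symmetry. Finally, if $H$ is concave-convex, then $L$ is jointly convex and all extremals of $H$ are minimizing.
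\end{proof}

\section{Invariance of lifespans from the perspective of Hamiltonian systems}\label{sec:ham}

Proposition \ref{prop:approx}(ii) still allows exponentially small folds. We exclude them by passing to the linearized systems.

Let $\pi(x,p):=x$ and $J(x,p):=(p,-x)$. A \emph{convex linear flow} is a locally Lipschitz family $(A(t))_{t\in\R}$ of symplectic matrices with $\dot A=J\mathcal HA$, where $\mathcal H(t)$ is symmetric, bounded and measurable, and its lower right block satisfies $\mathcal H_{pp}(t)\ge cI$. A \emph{chord} of a set is a difference of two of its points. The monotone matrices in the next proof are the usual ones from the theory of Jacobi fields (cf. \cite{Gre}).

\begin{lem}\label{lem:linear}
Let $A,B$ be convex linear flows with $A(0)=I$ and $\sup_t|B(t)A(t)^{-1}|<\infty$. Suppose that there is a Lagrangian subspace $\Pi$ such that
\begin{equation}\label{ass:plane}
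|A(t)\zeta|\le C\min\{|\pi A(t)\zeta|,|\pi B(t)\zeta|\},\qquad\zeta\in\Pi,\ t\in\R.
\end{equation}
Let $g$ be a datum such that every chord $\zeta$ of $\Gamma(g)$ satisfies
\begin{equation}\label{ass:chord}
|A(t)\zeta|\le C|\pi A(t)\zeta|,\qquad t\in\R.
\end{equation}
Then $\pi B(0)\zeta\ne0$ for every nonzero chord $\zeta$ of $\Gamma(g)$.
\end{lem}

\begin{proof}
\emph{Step 1.} By \eqref{ass:plane}, $A(t)\Pi$ and $B(t)\Pi$ are the graphs of symmetric matrices $\Sigma(t)$ and $\tilde\Sigma(t)$. We use the symplectic coordinates $(a,b)$ given by $\zeta=(a,\Sigma(0)a+b)$, in which $\Pi=\{b=0\}$. Since $A(t)$ and $B(t)$ are symplectic, we have
\begin{align*}
A(t)\zeta&=(\xi,\Sigma\xi+U^{-\top}b),&\xi&=U(a+Nb),\\
B(t)\zeta&=(\tilde\xi,\tilde\Sigma\tilde\xi+\tilde U^{-\top}b),&\tilde\xi&=\tilde U(a+\tilde Nb),
\end{align*}
where $U(t),\tilde U(t)$ are invertible, $N(t),\tilde N(t)$ are symmetric, and $N(0)=0$. Comparing the equation for $\dot\xi$ with its special case $b=0$ gives $\dot N=U^{-1}\mathcal H_{pp}U^{-\top}$, and similarly for $\tilde N$.

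Fix $b\neq0$ and let $\nu(t):=|U(t)^{-\top}b|^2>0$. By \eqref{ass:plane} and the bound on $BA^{-1}$, the matrix $\tilde UU^{-1}$ and its inverse are bounded uniformly in $t$. So $|\tilde U^{-\top}b|^2$ is comparable to $\nu$, and
\begin{equation}\label{eq:mono}
\tfrac{\dd}{\dd t}\,b\cdot Nb\ge c\nu,\qquad\tfrac{\dd}{\dd t}\,b\cdot\tilde Nb\ge c\nu.
\end{equation}
For $a=-N(t)b$ we have $A(t)\zeta=(0,U^{-\top}b)$. Hence $|\tilde U(\tilde N-N)b|\le|B(t)\zeta|\le C\sqrt\nu$, and
\begin{equation}\label{eq:gap}
|b\cdot(\tilde N-N)b|=|\tilde U^{-\top}b\cdot\tilde U(\tilde N-N)b|\le C\nu.
\end{equation}
Let $s$ be a minimum point of $\nu$ on $[0,\ell]$. Using \eqref{eq:mono} for $\tilde N$ on $[0,s]$ and for $N$ on $[s,\ell]$, and \eqref{eq:gap} at time $s$, we obtain
$$
b\cdot(N(\ell)-\tilde N(0))b\ge(c\ell-C)\nu(s).
$$
The same argument applies on $[-\ell,0]$. The constants do not depend on $b$, so for $\ell$ large
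\begin{equation}\label{eq:sandwich}
N(-\ell)\le\tilde N(0)\le N(\ell).
\end{equation}

\emph{Step 2.} In the coordinates $(a,b)$, the set $\Gamma(g)$ is the graph of a Lipschitz gradient $\nabla g_0$. At almost every point $\nabla g_0$ has a symmetric derivative $Q$. The vectors $(a,Qa)$ are limits of multiples of chords, so by \eqref{ass:chord} the matrix $I+N(t)Q$ is invertible for all $t$. For $t>0$ we have $N(t)>0$, so $N(t)^{-1}+Q$ is invertible. It is positive definite for small $t>0$, hence for all $t>0$. Arguing similarly for negative times, we get
\begin{equation}\label{eq:interval}
-N(t)^{-1}\le Q\le-N(-t)^{-1},\qquad t>0.
\end{equation}
These inequalities define a compact convex set of symmetric matrices. By mollifying $g_0$, we see that every chord has the form $(a,Qa)$ for some $Q$ in this set. Fix such a $Q$. Since $N$ is strictly increasing, the inequalities \eqref{eq:interval} are strict, so $I+N(t)Q$ is again invertible for all $t$. It remains to prove that $I+\tilde N(0)Q$ is invertible.

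Let $E$ be the range of $Q$. For a symmetric matrix $Y$, the matrix $I+YQ$ is invertible if and only if the quadratic form
$$
\beta_Y(b):=b\cdot(Q|_E)^{-1}b+b\cdot Yb
$$
is nondegenerate on $E$. Indeed, $a\mapsto Qa$ and $b\mapsto-Yb$ are inverse maps between the two kernels. The forms $\beta_{N(t)}$ are thus nondegenerate, and by continuity they all have the same signature. By \eqref{eq:sandwich}, $\beta_{\tilde N(0)}$ lies between two of them. By the monotonicity of eigenvalues it is nondegenerate too.
\end{proof}

\begin{prop}\label{prop:graph}
Let $H,K,\Phi$ be as in Theorem \ref{thm:main}, with $D^2H$ and $D\Phi$ uniformly continuous. There are $\tau\ge2$ and $C>0$ such that every classical solution for $H$ on $[-\tau,\tau]$ satisfies
$$
|z-z'|\le C|X(z)-X(z')|,\qquad z,z'\in\Lambda_0.
$$
\end{prop}

\begin{proof}
Otherwise there are classical solutions on $[-n,n]$, with graphs $\Lambda^n_t$, and points $z_n,z_n'\in\Lambda_0^n$ such that
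\begin{equation}\label{eq:contra}
r_n:=|z_n-z_n'|>n|X(z_n)-X(z_n')|.
\end{equation}
Proposition \ref{prop:approx}(ii) implies that $r_n\to0$.

The matrices $A_n(t):=D\phi_t(z_n)$ and $B_n(t):=D(\Phi\circ\phi_t)(z_n)$ solve the linearized systems of $H$ and $K$ respectively, and $B_n(t)A_n(t)^{-1}=D\Phi(\phi_t(z_n))$. Along a subsequence, the coefficients of these systems converge weakly-$*$ in $L^\infty$, and $A_n,B_n$ converge locally uniformly. The limits $A,B$ are convex linear flows, with $A(0)=I$ and $BA^{-1}$ bounded.

Let $s_n\to0$ be positive numbers. The sets $(\Lambda_0^n-z_n)/s_n$ are graphs of $M$-Lipschitz gradients vanishing at the origin. Along a further subsequence they converge locally uniformly to $\Gamma(g)$, for a datum $g$. Each chord $\zeta$ of $\Gamma(g)$ is a limit of $(w_n-w_n')/s_n$, where $w_n,w_n'\in\Lambda_0^n$ are at distance $O(s_n)$ from $z_n$. For fixed $t$, the maps $D\phi_t$ and $D(\Phi\circ\phi_t)$ are uniformly continuous on $\R^{2d}$, by our assumptions and Gr\"onwall's lemma. Hence
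$$
\frac{\phi_t(w_n)-\phi_t(w_n')}{s_n}\to A(t)\zeta,\qquad\frac{\Phi(\phi_t(w_n))-\Phi(\phi_t(w_n'))}{s_n}\to B(t)\zeta.
$$
As $\Lambda_t^n$ is an $M$-Lipschitz graph for $n\ge|t|+1$, the chords of $\Gamma(g)$ satisfy \eqref{ass:chord}.

We use this at two different scales. First let $s_n=1/n$. The error term in Proposition \ref{prop:approx}(ii) is then $o(s_n)$ for each fixed $t$, so the chords of the limit also satisfy $|A(t)\zeta|\le C|\pi B(t)\zeta|$. The tangent space to $\Gamma(g)$ at a point where $\nabla g$ has a symmetric derivative is then a Lagrangian subspace satisfying \eqref{ass:plane}.

Next let $s_n=r_n$. By \eqref{eq:contra}, the new limit has a chord $\zeta$ of length one with $\pi B(0)\zeta=0$. This contradicts Lemma \ref{lem:linear}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Let $\tau$ be given by Proposition \ref{prop:graph}. For $t\in[\tau,T-\tau]$ the map $x\mapsto X(x,\pa_xu(t,x))$ is bi-Lipschitz, hence onto. So $\Phi(\Lambda_t)$ is the graph over $\R^d$ of a field whose Lipschitz constant is bounded independently of $t$. By \eqref{eq:dF}, this field is the gradient of $F_t\circ(X|_{\Lambda_t})^{-1}$. Lemma \ref{lem:basic}(ii), applied to $K$, gives (ii).

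For (iii), let $2\tau<T<T^*(H,G)$ and $b:=T-\tau$. Since $X$ is injective on $\Lambda_b$, distinct characteristics of $\tilde G$ have distinct positions at time $b$. By Lemma \ref{lem:exist}(ii), with $I=[0,T-1]$, each of them is then a minimizer on $[0,b]$. Lemma \ref{lem:basic}(iii) gives $T^*(K,\tilde G)\ge b-1\ge T-2\tau$. Therefore $T^*(K,\tilde G)\ge T^*(H,G)-2\tau$, and this is trivially true if $T^*(H,G)\le2\tau$. Exchanging $H$ and $K$, and taking the larger of the two values of $\tau$, completes the proof.
\end{proof}

\section{Necessity of hidden convexity from the perspective of scattering}\label{sec:scat}

We will use the following theorem, due to Green--Gulliver \cite{GG} for $d=2$ and to Croke \cite{Cro} in general. It is also contained in \cite[Theorem 1.1]{GMT}.

\begin{thm}\label{thm:croke}
Let $d\ge2$. A smooth Riemannian metric on $\R^d$ which has no conjugate points and agrees with the Euclidean metric outside a compact set is isometric to the Euclidean metric.
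\end{thm}

We also need a standard fact from Euclidean tensor tomography (cf. \cite{Sha}).

\begin{lem}\label{lem:poly}
Let $d\ge2$, and let $h(y,q)$ be smooth for $q\ne0$ and vanish for $|y|\ge R$. If $q\cdot\pa_yh$ is a homogeneous polynomial of degree $k+1$ in $q$, then $h$ is a polynomial in $q$ with coefficients smooth in $y$.
\end{lem}

\begin{proof}
Take the Fourier transform in $y$. For $\eta\ne0$, the polynomial $q\mapsto i(q\cdot\eta)\hat h(\eta,q)$ vanishes on the hyperplane $\eta^\perp$, so it is divisible by $q\cdot\eta$. Thus $\hat h(\eta,\cdot)$ is a polynomial of degree at most $k$. So all derivatives of $h$ of order $k+1$ in $q$ vanish, and the claim follows because $\R^d\setminus\{0\}$ is connected.
\end{proof}

From now on $K$ is as in Theorem \ref{thm:converse}, $L$ is its Lagrangian and $\phi^K_t$ is its flow. We fix $R$ such that $K=H_0$ whenever $|x|\ge R$ or $|p|\ge R$.

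\begin{lem}\label{lem:rest}
Let $K$ be regular. Then $K=0$ on every orbit of $\phi^K_t$ which is bounded for $t\ge0$. Moreover, $\min_pK(x,p)=0$ for all $x$, and the minimum point $\theta(x)$ is a smooth gradient field which vanishes for $|x|\ge R$.
\end{lem}

\begin{proof}
All extremals are minimizing, by Lemma \ref{lem:regular}. The constant curve at a point $x_0$ with $|x_0|>R$ is an extremal with zero action, so every loop at $x_0$ has nonnegative action. Joining endpoints to $x_0$, we see that the actions of all curves with endpoints in a given bounded set are bounded from below, whatever their duration. By iteration, every closed curve has nonnegative action.

Let $\gamma$ be the projection of an orbit which is bounded for $t\ge0$ and has energy $E$. Comparison with a curve which waits at $x_0$ gives $\cA_K(\gamma|_{[0,t]})\le C$ for $t\ge2$. For $\lambda$ near $1$, the action of $s\mapsto\gamma(s/\lambda)$ on $[0,\lambda t]$ is
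$$
\int_0^t\lambda L(\gamma,\dot\gamma/\lambda)\,\dd s\le C-(\lambda-1)Et+C(\lambda-1)^2t.
$$
This must be bounded from below as $t\to\infty$, for each such $\lambda$, and so $E=0$.

In particular the bounded invariant set $\{K<0\}$ is empty. On the other hand, constant curves are closed, so $\min_pK(x,p)=-L(x,0)\le0$. The minimum is therefore zero, and $\theta$ is smooth by the implicit function theorem. Finally, $L(x,v)=\theta(x)\cdot v+O(|v|^2)$. Traversing a loop slowly, in either direction, shows that $\theta\cdot\dd x$ has zero integral along it.
\end{proof}

For $q\ne0$ we define the wave operator
$$
\Omega(y,q):=\phi_s^K(y-sq,q),
$$
which is independent of $s$ for $s$ large. It is smooth and symplectic on $\{q\neq0\}$, and
\begin{equation}\label{eq:intertwine}
K\circ\Omega=H_0,\qquad\phi_t^K(\Omega(y,q))=\Omega(y+tq,q).
\end{equation}

\begin{lem}\label{lem:scatter}
If $K$ is regular and $d\ge2$, then $\Omega(y,q)=(y,q)$ whenever $|y|\ge R$ or $|q|\ge R$.
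\end{lem}

\begin{proof}
The case $|q|\ge R$ is clear. In general, the orbit of $\Omega(y,q)$ has positive energy and bounded momentum, so by Lemma \ref{lem:rest} its position is unbounded for $t\ge0$. For large $t$ it is therefore a free orbit $(y'+tq',q')$ with $|q'|=|q|$. The map $(y,q)\mapsto(y',q')$ is locally a composition of flows, so it is smooth and symplectic.

The action of this orbit on $[-t,t]$ is $t|q|^2+O(1)$. The straight segment with the same endpoints has velocity $\frac12(q+q')+O(1/t)$. If $q+q'\ne0$ it spends a bounded time in $\{|x|<R\}$, and if $q+q'=0$ it misses this ball for large $t$. So its action is $\frac t4|q+q'|^2+O(1)$. Minimality gives $|q+q'|\ge2|q|$, that is, $q'=q$.

Since the map is symplectic, it follows that $y'-y$ does not depend on $y$. As $d\ge2$, some line with direction $q$ misses the ball, and so $y'=y$. The orbit thus coincides with $(y+tq,q)$ near both $t=-\infty$ and $t=+\infty$. If $|y|\ge R$, one of the two half-lines from $y$ in the directions $\pm q$ avoids the open ball, and the claim follows.
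\end{proof}

\begin{lem}\label{lem:smooth}
If $K$ is regular and $d\ge2$, then $\Omega$ extends to a smooth map on $\R^{2d}$.
\end{lem}

\begin{proof}
\emph{Step 1.} We apply two smooth triangular transformations which are the identity over $\{|x|\ge R\}$. They preserve the minimality of extremals, and replace $\Omega$ by its composition with a diffeomorphism. Afterwards it remains true that $K=H_0$ for $|x|\ge R$, and that $\Omega$ is the identity for $|y|\ge R$.

First we replace $K$ by $K(x,p+\theta(x))$. By Lemma \ref{lem:rest}, $K$ now vanishes to second order on $\{p=0\}$. So
$$
K_\eps(x,p):=\eps^{-2}K(x,\eps p)
$$
extends smoothly to $\eps=0$, and $K_0$ is the Hamiltonian of a Riemannian metric which is Euclidean for $|x|\ge R$. For $\eps>0$ the Lagrangian of $K_\eps$ is $\eps^{-2}L(x,\eps v)$. Its extremals are those of $K$ with time rescaled, so they are minimizing. Letting $\eps\to0$, we find that all geodesics of the metric are minimizing, so it has no conjugate points.

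Theorem \ref{thm:croke} gives an isometry $f$ onto Euclidean space. On the connected set $\{|x|>R\}$ it is a rigid motion, which we may take to be the identity. After the change of variables $(x,p)\mapsto(f(x),Df(x)^{-\top}p)$ we have
\begin{equation}\label{eq:cubic}
K(x,p)=\tfrac12|p|^2+O(|p|^3).
\end{equation}

\emph{Step 2.} Define $K_\eps$ from this new $K$, and let $m_\eps(x,p):=(x,\eps p)$. For $\eps>0$, $|\omega|=1$ and $|y|<2R$,
$$
\Omega(y,\eps\omega)=m_\eps\big(\phi_{4R}^{K_\eps}(y-4R\omega,\omega)\big).
$$
The right-hand side is smooth in $(y,\eps,\omega)$ up to $\eps=0$, and $K_0=H_0$. Writing $\Omega=(\mathsf x,\mathsf p)$, Taylor's formula in $\eps=|q|$ gives expansions
$$
\mathsf x\sim y+\sum_{k\ge1}\mathsf x_k(y,q),\qquad\mathsf p\sim q+\sum_{k\ge2}\mathsf p_k(y,q),
$$
which may be differentiated in $y$. Here $\mathsf x_k$ and $\mathsf p_k$ are smooth for $q\ne0$, positively homogeneous of degree $k$ in $q$, and vanish for $|y|\ge R$. We claim that they are polynomials in $q$.

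By \eqref{eq:intertwine}, we have $q\cdot\pa_y\mathsf p=-\pa_xK(\mathsf x,\mathsf p)$ and $q\cdot\pa_y\mathsf x=\pa_pK(\mathsf x,\mathsf p)$. For $k\ge2$, compare the terms of degree $k+1$ in the first equation and those of degree $k$ in the second. In view of \eqref{eq:cubic}, both
$$
q\cdot\pa_y\mathsf p_k\qquad\text{and}\qquad q\cdot\pa_y\mathsf x_{k-1}-\mathsf p_k
$$
are polynomials, with coefficients smooth in $y$, in $q$, in the $\mathsf p_j$ with $j\le k-1$ and in the $\mathsf x_j$ with $j\le k-2$. The claim follows by induction on $k$, applying Lemma \ref{lem:poly} first to $\mathsf p_k$ and then to $\mathsf x_{k-1}$.

Consequently, for every $n$, near $q=0$ the map $\Omega$ is the sum of a smooth map and a remainder $|q|^{n+1}r_n(y,|q|,q/|q|)$ with $r_n$ smooth. This remainder extends to a $C^n$ function across $q=0$. Hence $\Omega$ extends smoothly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
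(i) Since $K$ is admissible and $H_0$ is concave-convex, the condition is sufficient by Corollary \ref{cor:main}. Conversely, let $K$ be regular. We distinguish two cases.

\emph{Case 1.} $d\ge2$. Let $\Phi$ be the extension of $\Omega$ given by Lemma \ref{lem:smooth}. By continuity it is symplectic and satisfies $K\circ\Phi=H_0$, and by Lemma \ref{lem:scatter} it is the identity outside a compact set. It is a proper local diffeomorphism of $\R^{2d}$, hence a diffeomorphism. Two such transformations differ by a map which commutes with the free flow and is the identity outside a compact set. That map is the identity on $\{p\ne0\}$, and so everywhere.

\emph{Case 2.} $d=1$. By Lemma \ref{lem:rest} we can write $K=\frac12Q^2$, where $Q$ is smooth and has the sign of $p-\theta(x)$. Then $\pa_pQ>0$, and $Q=p$ outside a compact set. Let $p=f(x,q)$ be the solution of $Q(x,p)=q$, and set
$$
W(x,q):=xq+\int_{-\infty}^x(f(s,q)-q)\,\dd s.
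$$
The functions $D^2W$ and $\pa_qW-x$ are bounded, and $\pa_{xq}W=\pa_qf$ is bounded from below by a positive constant. So the relations $y=\pa_qW$, $p=\pa_xW$ define a smooth asymptotically triangular canonical transformation $\Phi(y,q)=(x,p)$, and $K\circ\Phi=H_0$.

\medskip

(ii) A smooth triangular canonical transformation has the form
$$
\Psi(y,q)=\big(f(y),Df(y)^{-\top}(q-\nabla\varphi(y))\big),
$$
where $f$ is a diffeomorphism of $\R^d$. For $y$ in any given ball and $|q|$ large, $K\circ\Psi$ equals
\begin{equation}\label{eq:large}
\tfrac12|Df(y)^{-\top}(q-\nabla\varphi(y))|^2.
\end{equation}
Suppose that $K\circ\Psi$ is concave in $y$, and let $q\to\infty$ along rays. The quadratic term shows that $y\mapsto|Df(y)^{-\top}q|^2$ is concave on $\R^d$ for each $q$. Being nonnegative, it is constant. Thus $f$ is an isometry between two Euclidean structures, and so it is affine. The linear term now shows that $y\mapsto q\cdot\nabla\varphi(y)$ is concave for all $q$, so $\nabla\varphi$ is affine. But then \eqref{eq:large} is concave in $y$ only if $\nabla\varphi$ is constant. It follows that $K(\cdot,p)$ is concave for every $p$. As it is bounded, it is constant, and $K=H_0$.
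\end{proof}

\end{document}
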